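\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\mathrm P}}

\title{Measurement-Independent Lower Bounds for Maximum-Likelihood
Learning of Pauli Expectation Values at Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the likelihood has a regular interior maximum, the small-error sample
complexity of learning $d$ parameters is given by the inverse Fisher
information matrix, up to a factor $\log d$. In this work, we show that
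this law cannot be extended to the maximum-likelihood estimator over
density matrices. For every fixed single-copy measurement with finitely
many outcomes, this estimator needs $\Omega(8^n/\epsilon^2)$ copies in the
worst case to learn all Pauli expectation values of $n$ qubits within error
$\epsilon$, provided that $\epsilon$ is below a measurement-dependent
threshold. The bound is attained, and it has the order of full single-copy
tomography. By comparison, the Fisher information predicts
$O(n2^n/\epsilon^2)$ for the best measurement, and another physical
estimator achieves that rate. For a fixed finite-outcome collective
measurement on $k\le 2^n/3$ copies, the small-error lower bound is
$\Omega(8^n/(k^5\epsilon^2))$. For the uniform single-copy measurement and
large $n$, we prove the bound $\Omega(8^n/\epsilon^2)$ for all $\epsilon$
below an absolute constant, and show that $8^n$ copies remain necessary
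for well-conditioned states. The main proof makes no assumption on the
Fisher information matrix. It constructs a hard boundary state from that
matrix by solving a convex variational problem.
\end{abstract}

\section{Introduction}

Estimating expectation values from repeated measurements is a basic step in
the characterization of a quantum device. A common procedure is to find the
density matrix that maximizes the likelihood of the data
\cite{Hradil,James}, and then to evaluate every observable on that matrix.
Quantum learning theory asks how many copies are needed before all the
estimates are within $\epsilon$ of the truth with probability $1-\delta$.
For the $4^n-1$ Pauli observables, single-copy measurements achieve this
with $O(n2^n/\epsilon^2)$ copies \cite{HKP}, which is optimal up to the
factor $n$ \cite{CCHL}. Nonadaptive single-copy tomography in trace
distance costs much more, namely $\Theta(8^n/\epsilon^2)$ copies
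\cite{Haah,GKKT}.

Kwon, Lie, and Jiang \cite{KLJ} recently gave a general description of the
sample complexity of the maximum-likelihood estimator (MLE). Let
$\mathfrak F$ be the supremum of the diagonal entries of the inverse Fisher
information matrix (FIM). They show that, as $\epsilon\to0$ with small
fixed $\delta$, the number of repetitions needed to learn $d$ parameters is
$\mathfrak F/\epsilon^2$ up to a factor $O(\log d)$. They assume that the
likelihood is maximized at an interior stationary point, and they ask for
sharper task-independent bounds at finite $\epsilon$. A related
characterization for other estimators appears in Ref.~\cite{CGZ}.

The maximum over density matrices, however, often lies on the boundary.
Schwemmer \emph{et al.}\ \cite{Schwemmer} observed the resulting bias
numerically and proved that every physical estimator has some bias.
Sugiyama, Turner, and Murao \cite{STM} studied the boundary for one qubit.
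Scholten and Blume-Kohout \cite{SBK} identified the limit of the MLE as a
Gaussian matrix projected onto a cone in the Fisher metric. They
approximated this projection for an isotropic FIM, and their calculation
exhibits the eigenvalue shift that underlies our results. Acharya,
Kypraios, and Gu\c{t}\u{a} \cite{AKG} applied the same method to projected
least squares, and noted the difficulty of treating a general metric. This
leaves room for a measurement whose anisotropic FIM keeps the bias away
from the observables of interest. We therefore ask: \emph{Is there a
measurement for which the physical MLE learns Pauli expectation values at
a lower cost than tomography?}

In this work, we show that the answer is negative for fixed finite-outcome
single-copy measurements in the small-error regime. Every such measurement
requires $\Omega(8^n/\epsilon^2)$ copies, and mutually unbiased bases attain
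this order. Fixed collective measurements on polynomially many copies can
save at most a polynomial factor. In particular, the factor $\log d$ of
Ref.~\cite{KLJ} must be replaced by a factor of order at least $d$ if
boundary maximizers are admitted. To our knowledge, no earlier lower bound
separates the MLE from the optimal estimator for all such measurements.

We then turn to finite $\epsilon$. For the uniform measurement and large
$n$, the same lower bound holds for every $\epsilon$ below an absolute
constant. Even on well-conditioned states, the Fisher prediction cannot
become valid until $\epsilon=O(\sqrt n\,2^{-n})$. Hence the finite-error
question of Ref.~\cite{KLJ} has no answer of the form
$O(\mathfrak F\epsilon^{-2}\log d)$ for the physical MLE.

We emphasize that physicality of the output does not explain these bounds.
A physical estimate that must predict arbitrary fidelities is known to
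perform tomography of pure states \cite{GPS}. For Pauli observables, in
contrast, a physical estimate can be obtained from $O(n2^n/\epsilon^2)$
copies. The extra factor $4^n/n$ is caused by the way the likelihood
selects a state.

Section~\ref{sec:pre} specifies the model. Section~\ref{sec:main1} states
the measurement-independent lower bound and a matching upper bound.
Section~\ref{sec:main2} treats finite $\epsilon$ and gives an application
to Pauli channels. The two theorems are proved in the appendices.

\section{Preliminaries of maximum-likelihood learning}\label{sec:pre}

\subsection{Fixed protocols and the learning criterion}

Let $D=2^n$, and let $\mathcal S$ be the set of density matrices on
$\mathbb C^D$. We use the fixed-protocol formulation of Ref.~\cite{KLJ}. A
\emph{$k$-copy protocol} is a positive-operator-valued measure (POVM)
$\{\Pi_x\}$ on $(\mathbb C^D)^{\otimes k}$ with finitely many elements, all
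nonzero. Its outcome distribution is
\begin{equation}
 p_\rho(x)=\Tr[\Pi_x\rho^{\otimes k}].
\end{equation}
Random settings, ancillas, and adaptivity within one execution are absorbed
into the POVM. The protocol is repeated independently $M$ times, so that
$N_{\mathrm{samp}}=kM$ copies are used. The \emph{physical MLE} is any
\begin{equation}
 \tilde\rho\in\operatorname*{arg\,max}_{\sigma\in\mathcal S}
 \sum_{i=1}^M\log p_\sigma(x_i).
\end{equation}
Our results hold for every rule for breaking ties.

For a Hermitian matrix $H$, put $\pn{H}=\max_a|\Tr P_aH|$, where $P_a$
ranges over the Pauli operators. An estimator meets the
\emph{$(\epsilon,\ell_\infty,\delta)$-criterion} if
\begin{equation}\label{eq:criterion}
 \Pr{}_\rho\big[\pn{\tilde\rho-\rho}\le\epsilon\big]\ge1-\delta
 \quad\text{for all }\rho\in\mathcal S .
\end{equation}
We take $\delta=1/3$ throughout. Lower bounds then hold for all smaller
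$\delta$ as well.

\subsection{Fisher information matrix}

Let $\Herm(m)$ be the real space of Hermitian $m\times m$ matrices, with
$\ip XY=\Tr XY$. We regard the FIM as the linear map on traceless matrices
defined by
\begin{equation}
 \ip H{\bF_\rho H}=\sum_x\frac{(\partial_Hp_\rho(x))^2}{p_\rho(x)} .
\end{equation}
The quantity of Ref.~\cite{KLJ} is then
$\mathfrak F=\sup_{\rho\succ0}\max_{a\ne0}\ip{P_a}{\bF_\rho^{-1}P_a}$.

Two single-copy measurements will serve as examples. The first chooses one
of $D+1$ mutually unbiased stabilizer bases at random. The second is the
continuous \emph{uniform measurement}, whose outcome $\psi$ has density
$D\langle\psi|\rho|\psi\rangle$ with respect to Haar measure. In both cases,
$(D+1)\langle\psi|P_a|\psi\rangle$ is an unbiased estimator of
$\Tr P_a\rho$ with second moment $D+1$. The Cram\'er--Rao inequality gives
\begin{equation}\label{eq:designF}
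 \mathfrak F\le D+1 .
\end{equation}
By Bernstein's inequality and a union bound, the sample means have
$\ell_\infty$ error at most $\epsilon/2$ after $O(nD/\epsilon^2)$
repetitions. Passing to the closest density matrix in $\pn\cdot$ at most
doubles this error. This is the physical estimator mentioned in the
introduction.

\section{Main result 1: Small-error sample complexity for every protocol}
\label{sec:main1}

\subsection{Lower bound}

\begin{theorem}[Measurement-independent lower bound]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every
$n$, every $1\le k\le2^n/3$, and every $k$-copy protocol, there exists
$\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the physical MLE
meets the $(\epsilon,\ell_\infty,1/3)$-criterion only if
\begin{equation}
 N_{\mathrm{samp}}\ge\frac{c\,8^n}{k^5\epsilon^2}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. To see the origin of the
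factor $8^n$, suppose that the FIM is isotropic and that $\rho$ has a kernel
of dimension $D/2$. On the kernel, an unconstrained estimate has
eigenvalues of both signs and of size $\sqrt{D/M}$. These nearly cancel in
the trace. Positivity removes the cancellation and leaves a weight of order
$D\sqrt{D/M}$ on the kernel. If the kernel is an eigenspace of a Pauli
operator, all of this weight enters a single expectation value.

A general measurement can defeat this particular choice of state, for
example by being very sensitive to the weight on each Pauli eigenspace. The
main step of the proof is therefore to construct a kernel adapted to the
FIM, on which the forces exerted by the positivity constraint all push one
observable in the same direction.

\subsection{Upper bound}

A standard likelihood argument, used for pure states in Ref.~\cite{YXZ},
gives a task-independent bound that shows the sharpness of
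Theorem~\ref{thm:main} for $k=1$.

\begin{proposition}\label{prop:upper}
Let $p_\theta$ be a distribution on $K$ outcomes that depends affinely on
$\theta$ in a compact convex body $\Theta\subset\mathbb R^d$. Suppose that
the FIM is invertible in the interior of $\Theta$, and let $\mathfrak F$ be
the supremum of $\max_a[\bF_\theta^{-1}]_{aa}$ there. For every $M$ and
every $\theta\in\Theta$, the MLE over $\Theta$ satisfies
$\E\|\tilde\theta-\theta\|_\infty^2\le16K\mathfrak F/M$.
\end{proposition}

\begin{proof}
Write $p=p_\theta$ and $q=p_{\tilde\theta}$, and let $f$ be the empirical
distribution. Apply the Cauchy--Schwarz inequality in the Fisher metric at
$(\theta+\tilde\theta)/2$, taking a limit from the interior if necessary.
This gives
\[
 \|\tilde\theta-\theta\|_\infty^2
 \le\mathfrak F\sum_x\frac{2(p_x-q_x)^2}{p_x+q_x}
 \le4\mathfrak F\|\sqrt p-\sqrt q\|_2^2
 \le16\mathfrak F\,\KL(f\|p).
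\]
The last step uses the triangle inequality through $\sqrt f$, the bound
$\|\sqrt f-\sqrt q\|_2^2\le\KL(f\|q)$ and its analogue for $p$, and
$\KL(f\|q)\le\KL(f\|p)$. Finally,
$\E\KL(f\|p)\le\E\chi^2(f\|p)\le K/M$.
\end{proof}

Mutually unbiased bases have $K=D(D+1)$ outcomes. Combining
Eq.~\eqref{eq:designF} with the two bounds gives the following conclusion.

\begin{remark}
Optimized over single-copy protocols, the small-error sample complexity of
the physical MLE is $\Theta(8^n/\epsilon^2)$. For affine models with $O(d)$
outcomes, $O(d\,\mathfrak F/\epsilon^2)$ repetitions always suffice, and the
factor $d$ cannot be replaced by $o(d)$.
\end{remark}

This does not contradict the upper bound of Ref.~\cite{KLJ}, whose
assumption (A1) excludes boundary maximizers. It determines the cost of
removing that assumption.

\section{Main result 2: Sample complexity at finite error}\label{sec:main2}

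\subsection{Lower bound for the uniform measurement}

The threshold $\epsilon_0$ in Theorem~\ref{thm:main} depends on the
protocol. For the uniform measurement, we obtain a threshold that is also
independent of $n$.

\begin{theorem}[Finite-error lower bound]\label{thm:finite}
There are absolute constants $c>0$ and $n_0$ such that the following holds
for the uniform measurement, all $n\ge n_0$, and all $0<\epsilon\le c$.
\begin{enumerate}
\item[(a)] The physical MLE meets the
$(\epsilon,\ell_\infty,1/3)$-criterion only if $M\ge c\,8^n/\epsilon^2$.
\item[(b)] Suppose that the criterion is imposed only on true states
$\rho\succeq cI/2^n$, with the likelihood still maximized over $\mathcal S$.
Then $M\ge8^n$ is necessary.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:finite}. Part (b) shows that
excluding rank-deficient true states only postpones the difficulty. By
Eq.~\eqref{eq:designF}, a bound $M=O(\mathfrak F\epsilon^{-2}\log d)$ for
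these states requires $\epsilon=O(\sqrt n\,2^{-n})$.

\subsection{Application to Pauli channel learning}

With a maximally entangled probe and a Bell measurement, the MLE learns all
eigenvalues $\lambda_a$ of a Pauli channel from $O(n/\epsilon^2)$ uses
\cite{KLJ}. An elementary version of the boundary effect shows that this
conclusion is unstable. Mix the probe with a known fraction $\gamma$ of
white noise. For error rates $p_x$ and $K=4^n$, the outcome probabilities
become $q_x=(1-\gamma)p_x+\gamma/K$. Each nontrivial $\lambda_a$ has an
unbiased estimator with values $\pm(1-\gamma)^{-1}$, so
$\mathfrak F\le(1-\gamma)^{-2}$.

\begin{proposition}
Fix $0<\gamma\le1/2$. There is $c_\gamma>0$ such that, for all large $n$ and
all $\epsilon\le c_\gamma$, the MLE over Pauli channels needs
$M\ge c_\gamma4^n/\epsilon^2$ repetitions of this protocol to meet the
$(\epsilon,\ell_\infty,1/3)$-criterion for the eigenvalues.
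\end{proposition}

\begin{proof}
Take the identity channel, and let $f$ be the empirical distribution. The
optimality conditions give $\tilde q_x=\max\{\gamma/K,f_x/\nu\}$, where
normalization forces $\nu\ge1$. Consequently,
\[
 \nu=\sum_x\max\{\nu\gamma/K,f_x\}\ge1+S,\qquad
 S:=\sum_{x\ne0}(\gamma/K-f_x)_+\le\tfrac12 .
\]
A binomial variable of variance $v$ has fourth central moment at most
$v+3v^2$. By H\"older's inequality, its mean absolute deviation is at least
$\min\{v,\sqrt v\}/2$. Hence
$\E S=\Omega(\min\{\gamma,\sqrt{\gamma K/M}\})$.

By the Efron--Stein inequality, $S$ and $f_0$ have variance at most $1/M$.
Once $M$ and $K$ exceed a constant depending on $\gamma$, we therefore have
$S\ge\E S/2$ and $|f_0-q_0|\le\E S/16$ with probability at least $0.9$.
Since $q_0\ge1/2$, it follows that $q_0-\tilde q_0\ge\E S/10$. The rate
$p_0$ is the average of the eigenvalues, so their $\ell_\infty$ error is at
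least this large. The remaining bounded values of $M$ are excluded for small
$c_\gamma$, because the eigenvalue vectors $0$ and $3\epsilon e_a$ give data
within total variation distance $3\epsilon M/2$.
\end{proof}

\section{Discussion}

We have shown that, at small error, no fixed finite single-copy measurement
lets the physical MLE learn Pauli expectation values with fewer copies than
tomography, up to a constant factor. The $\log d$ overhead of the interior
theory comes from the largest of $d$ Gaussian errors. At the boundary, the
fluctuations of a constant fraction of all $d$ parameters can instead
accumulate in one of them.

Several questions remain. We have not optimized the constants, which are
very small, or the factor $k^5$. Theorem~\ref{thm:main} does not cover
measurements that are adapted between repetitions or redesigned for each
$\epsilon$. It would also be useful to know whether a simple penalty on the
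likelihood restores the rate $n2^n/\epsilon^2$.

\appendix

\section{Notation and proof tools}\label{app:tools}

We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the trace,
Hilbert--Schmidt, and operator norms, and $X_+$ for the positive part of
$X$. Bold letters denote linear maps on spaces of Hermitian matrices. For
$O=\sum_ao_aP_a$, put $|O|_{\mathrm P}=\sum_a|o_a|$. This norm is
multiplicative under tensor products, and
$|\Tr OH|\le|O|_{\mathrm P}\pn H$.

We use the two-point bound in the following form. If
$\pn{\rho-\rho'}>2\epsilon$ and the two data distributions have total
variation distance below $1/3$, then no estimator satisfies
Eq.~\eqref{eq:criterion}.

We also use Gaussian integration by parts, the Gaussian Poincar\'e
inequality $\operatorname{Var}h(g)\le\E\|\nabla h(g)\|_2^2$, and two random
matrix estimates \cite[Secs.~4.4 and 4.7]{Vershynin}. A standard Gaussian
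vector $g\in\Herm(m)$ satisfies $\E\|g\|=O(\sqrt m)$. Independent copies
$u_1,\dots,u_M\in\mathbb C^q$ of an isotropic vector with bounded
sub-Gaussian norm satisfy
\begin{equation}\label{eq:cov}
 \E\Big\|\frac1M\sum_iu_iu_i^\dagger-I\Big\|=O\big(\sqrt{q/M}\big)
 \qquad(M\ge q).
\end{equation}

The next lemma is the known limit law of a constrained MLE
\cite{Geyer,SBK}. We recall the argument for our setting.

\begin{lemma}[Gaussian limit]\label{lem:limit}
Consider a protocol for which $\sigma\mapsto p_\sigma$ is injective on
$\mathcal S$. Suppose that $p_\rho(x)>0$ for all $x$ and $\bF_\rho\succ0$.
Let $Q$ project onto $\ker\rho$, and let $Z\sim\mathcal N(0,\bF_\rho^{-1})$.
Then $\sqrt M(\tilde\rho-\rho)$ converges in distribution to
\begin{equation}\label{eq:limit}
 \operatorname*{arg\,min}\big\{\ip{H-Z}{\bF_\rho(H-Z)}:
 \Tr H=0,\ QHQ\succeq0\big\}.
\end{equation}
\end{lemma}

\begin{proof}
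The empirical distribution $f$ satisfies
$\KL(f\|p_{\tilde\rho})\le\KL(f\|p_\rho)=O_{\Pr}(1/M)$. Injectivity,
compactness, and $\bF_\rho\succ0$ give
$\|\sigma-\rho\|_2=O(\|p_\sigma-p_\rho\|_1)$ on $\mathcal S$. Thus
$\sqrt M(\tilde\rho-\rho)$ is bounded in probability. Uniformly for bounded
$H$, Taylor expansion shows that the log-likelihood ratio of
$\rho+H/\sqrt M$ to $\rho$ is
$\ip H{\bF_\rho Z_M}-\frac12\ip H{\bF_\rho H}+o_{\Pr}(1)$, where $Z_M$
converges in distribution to $Z$. The convex sets $\sqrt M(\mathcal S-\rho)$
increase, and their union is dense in the cone of Eq.~\eqref{eq:limit}.
Strict concavity of the quadratic gives convergence of the maximizers.
\end{proof}

\section{Proof of the lower bound for every protocol}\label{app:main}

\subsection{Proof sketch}

We first find a state with a large kernel on which the measurement has
little Fisher information. We then restrict the limiting Gaussian noise to
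a stabilizer code inside that kernel, chosen so that almost all eigenvalues
of the covariance are comparable. Finally, we solve a variational problem
on this code to select the kernel of the hard state. The last step
tolerates exceptional eigenvalues of arbitrary size.

Fix $\eta=2^{-14}$. For a positive semidefinite map $\bS$ on $\Herm(m)$,
let $\mu(\bS)$ be its $(\lfloor\eta m^2\rfloor+1)$th smallest eigenvalue.

\subsection{A boundary state with bounded Fisher information}

Let $J$ be the least power of two with $J\ge3k$. Then $J<6k$ and $J\le D$.
Put $m_0=D/J$ and $\nu=D-m_0$. For a unit vector $\phi\in\mathbb C^J$ on
the first $\log_2J$ qubits, define
\[
 V_0=|\phi\rangle\otimes I_{m_0},\qquad
 \rho_0=(I-V_0V_0^\dagger)/\nu .
\]

\begin{lemma}\label{lem:base}
One can choose $\phi$ so that $p_{\rho_0}(x)>0$ for all $x$ and the
following holds. If $\bF_{\rho_0}\succ0$ and
$Z\sim\mathcal N(0,\bF_{\rho_0}^{-1})$, then the covariance $\bS_0$ of
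$V_0^\dagger ZV_0$ is invertible and $\mu(\bS_0)\ge\eta/(2J^2)$.
\end{lemma}

\begin{proof}
Let $\omega_x$ be the partial trace of $\Pi_x$ onto
$(\mathbb C^J)^{\otimes k}$, and let $w_x=\Tr\omega_x$, so that
$\sum_xw_x=D^k$. Let $E_0$ and $E_1$ be the spectral projectors of
$\mathsf N=\sum_{l=1}^k|\phi\rangle\langle\phi|_l$ for the eigenvalues $0$
and $1$. Set
\[
 f_x=\Tr\omega_xE_0=\nu^kp_{\rho_0}(x),\qquad h_x=\Tr\omega_xE_1\le w_x .
\]
Since $E_0\succeq I-\mathsf N$, the Haar average of $f_x$ over $\phi$ is
positive. Each $f_x$ is real analytic in $\phi$, so their product is not
identically zero. Choose $\phi$ to maximize $\sum_xw_x\log f_x$. Then all
$f_x$ are positive.

Complete $\phi$ to an orthonormal basis with $e_1,\dots,e_{J-1}$, and let
$A_j=\sum_l|\phi\rangle\langle e_j|_l$. These operators raise $\mathsf N$ by
one, and $\sum_j[A_j,A_j^\dagger]=J\mathsf N-k$. Therefore
\begin{equation}\label{eq:ladder}
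 \sum_jA_j^\dagger A_jE_0=kE_0,\qquad
 \sum_jA_jE_0A_j^\dagger\succeq(J-k)E_1 .
\end{equation}
Consider the rotations of $\phi$ whose generators on the $k$ copies are
$\zeta A_j-\bar\zeta A_j^\dagger$, with $\zeta\in\{1,i\}$. Primes denote
derivatives along these rotations at the identity. Using
$A_j^\dagger E_0=0$, we obtain
\begin{align*}
 \sum_{j,\zeta}f_x''
 &=4\sum_j\Tr\omega_x(A_jE_0A_j^\dagger-A_j^\dagger A_jE_0)
 \ge4(J-k)h_x-4kf_x,\\
 \sum_{j,\zeta}(f_x')^2
 &=4\sum_j|\Tr\omega_xE_1A_jE_0|^2\le4kh_xf_x .
\end{align*}
The second inequality is Cauchy--Schwarz together with
Eq.~\eqref{eq:ladder}. At the maximum,
$\sum_xw_x\sum_{j,\zeta}(\log f_x)''\le0$. It follows that
\begin{equation}\label{eq:ratio}
 \sum_xw_x\frac{h_x}{f_x}\le\frac{k}{J-2k}D^k\le D^k .
\end{equation}

For $X\in\Herm(m_0)$, the matrix $H_X=V_0XV_0^\dagger-(\Tr X)\rho_0$ is
traceless and satisfies $V_0^\dagger H_XV_0=X$. Thus $\bS_0$ is invertible,
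and
\begin{equation}\label{eq:schur}
 \ip X{\bS_0^{-1}X}
 =\min\{\ip H{\bF_{\rho_0}H}:\Tr H=0,\ V_0^\dagger HV_0=X\}.
\end{equation}
The derivative of $p_\rho(x)$ at $\rho_0$ along $V_0XV_0^\dagger$ has the
form $\nu^{1-k}\Tr G_xX$, with $G_x\succeq0$ and $\Tr G_x=h_x$. Subtracting
$(\Tr X)\rho_0$ centers the score, which can only reduce its second moment.
Hence $\ip{H_X}{\bF_{\rho_0}H_X}\le\nu^{2-k}\sum_x(\Tr G_xX)^2/f_x$. Summing
over an orthonormal basis and using Eq.~\eqref{eq:ratio} gives
\[
 \Tr\bS_0^{-1}\le\nu^{2-k}\sum_x\frac{h_x^2}{f_x}
 \le\nu^2\Big(\frac J{J-1}\Big)^k\le2D^2 .
\]
The claim follows from $\Tr\bS_0^{-1}\ge\eta m_0^2/\mu(\bS_0)$.
\end{proof}

\subsection{Restriction to a stabilizer code}

From now on, all matrix sizes in this appendix are powers of two. A
\emph{stabilizer isometry} has the form
$V=\mathcal C(|0\rangle^{\otimes t}\otimes I)$, where $\mathcal C$ is a
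Clifford unitary and $t\ge0$. Such isometries are closed under composition,
and $|VPV^\dagger|_{\mathrm P}=1$ for every Pauli operator $P$. Define the
restriction $\bS_V$ by
$\ip X{\bS_VY}=\ip{VXV^\dagger}{\bS(VYV^\dagger)}$.

\begin{lemma}\label{lem:code}
Let $t$ be the least integer with $2^t\ge24/\eta^3$, and let $m$ exceed a
sufficiently large absolute constant. If $\bS\succeq0$ on $\Herm(m)$ has at
least $\eta m^2$ eigenvalues greater than $\lambda>0$, then some stabilizer
isometry $V:\mathbb C^{m/2^t}\to\mathbb C^m$ satisfies
$\mu(\bS_V)\ge\eta\lambda/2$.
\end{lemma}

\begin{proof}
Let $\mathbf K$ project onto these eigenspaces, and write its rank as
$\kappa m^2$. The map $\mathbf A=\mathbf K-\kappa$ is traceless and has norm
at most one. Put $m'=m/2^t$ and choose $\mathcal C$ uniformly. In the
normalized Pauli basis,
\[
 [\mathbf A_V]_{bb'}=2^{-t}\sum_{s,s'\in\{0,1\}^t}
 \ip{e_{s,b}}{\mathbf Ae_{s',b'}},\qquad
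 e_{s,b}=\frac{\mathcal C(\sigma_z^s\otimes P_b)\mathcal C^\dagger}{\sqrt m}.
\]
The row and column of the identity contribute at most $2$ to
$\|\mathbf A_V\|_2^2$, so assume $b,b'\ne0$. For $(s,b)\ne(s',b')$, the two
Pauli operators are, up to signs, uniform among distinct nonidentity pairs
with a prescribed commutation relation. There are at least $m^4/4$ such
pairs, and $\|\mathbf A\|_2^2\le m^2$. Each corresponding summand therefore
has second moment at most $4/m^2$.

Suppose that $b\ne b'$. Replacing $\mathcal C$ by
$\mathcal C(\sigma_x^u\otimes I)$ multiplies a summand by
$(-1)^{u\cdot(s+s')}$. Summands with different $s+s'$ are thus orthogonal in
$L^2$, and $\E[\mathbf A_V]_{bb'}^2\le4\cdot2^t/m^2$. These entries
contribute at most $4\cdot2^{-t}m'^2$ in total.

Suppose that $b=b'$. The terms with $s\ne s'$ have total $L^2$ norm
$O(1/m)$. The remaining terms form an average of $2^t$ diagonal entries
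$\alpha_a=[\mathbf A]_{aa}$, any two of which are indexed by a uniform
commuting pair. Here $|\alpha_a|\le1$ and $\sum_a\alpha_a=0$. The
$m^2\times m^2$ matrix of commutation signs has norm $m$, so
\[
 \Big|\sum_{[P_a,P_{a'}]=0}\alpha_a\alpha_{a'}\Big|\le m^3/2 .
\]
Only $O(m^2)$ of these pairs coincide or contain the identity. The product
of two different terms of the average thus has expectation $O(1/m)$, and
$\E[\mathbf A_V]_{bb}^2\le2^{-t}+O(1/m)$.

For large $m$, some $V$ consequently satisfies
$\|\mathbf K_V-\kappa\|_2^2\le6\cdot2^{-t}m'^2$. Since $\kappa\ge\eta$, at
most $24\cdot2^{-t}m'^2/\eta^2\le\eta m'^2$ eigenvalues of $\mathbf K_V$ lie
below $\eta/2$. Finally, $\bS_V\succeq\lambda\mathbf K_V$.
\end{proof}

\subsection{Construction of the kernel}

For $\bS\succ0$ on $\Herm(m)$, a Gaussian matrix $Z\sim\mathcal N(0,\bS)$,
and a projector $Q$ on $\mathbb C^m$, define
\begin{equation}\label{eq:HQ}
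 H_Q=\operatorname*{arg\,min}\{\ip{H-Z}{\bS^{-1}(H-Z)}:QHQ\succeq0\}.
\end{equation}
There is no trace constraint in this problem.

\begin{lemma}\label{lem:face}
For every $L\ge1$ there are $c_L>0$ and $m_L$ with the following property.
Suppose that $m\ge m_L$ and that all but at most $2\eta m^2$ eigenvalues of
$\bS$ lie in $[1,L]$. Then there are a projector $Q$ and an observable
$O=(I\pm P)/2$, with $P$ a Pauli operator, such that
\[
 \Pr[\Tr OH_Q\ge c_Lm^{3/2}]\ge0.9 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The variational problem.}
The map $(\bS^{-1}+1)^{-1}$ has trace at least $m^2/4$. Averaging over the
$m^2$ Pauli operators and the two signs, we find $O=(I\pm P)/2$ with
$\ip O{(\bS^{-1}+1)^{-1}O}\ge m/16$. Let $U$ minimize the strongly convex
function
\[
 \Phi(U)=\tfrac12\ip U{\bS^{-1}U}+\tfrac12\|U_+\|_2^2-\ip OU .
\]
Its stationarity condition is
\begin{equation}\label{eq:obstacle}
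 \bS^{-1}U+U_+=O .
\end{equation}
Pairing this equation with $U$ shows that $\min\Phi=-\frac12\ip OU$.
Replacing $U_+$ by $U$ in $\Phi$ can only increase the minimum, which then
equals $-\frac12\ip O{(\bS^{-1}+1)^{-1}O}$. Since $0\preceq O\preceq I$, we
obtain
\begin{equation}\label{eq:energy}
 \frac m{16}\le\ip OU=\ip U{\bS^{-1}U}+\|U_+\|_2^2\le\Tr U_+\le m .
\end{equation}
The last inequality follows from
$(\Tr U_+)^2\le m\|U_+\|_2^2\le m\Tr U_+$.

Let $Q$ project onto the support of $U_+$. Let $R\preceq Q$ be the spectral
projector of $U$ for $[1/32,\infty)$, and let $r$ be its rank. By
Eq.~\eqref{eq:energy}, $\Tr RU_+\ge\frac12\Tr U_+$. Cauchy--Schwarz gives
\begin{equation}\label{eq:rank}
 r\ge\frac{(\Tr U_+)^2}{4\|U_+\|_2^2}\ge\frac m{64}.
\end{equation}

\emph{Step 2: The constraint forces have one sign.}
Write $H=H_Q$. By optimality in Eq.~\eqref{eq:HQ}, the multiplier
$\Lambda=\bS^{-1}(H-Z)$ belongs to the dual cone, that is,
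$\Lambda=Q\Lambda Q\succeq0$. In particular,
$\ip U\Lambda=\ip{U_+}\Lambda$. Put $Y=H-\Lambda$, as in Minty's
parametrization of a monotone graph \cite{Minty}.
Equation~\eqref{eq:obstacle} yields
\begin{align}
 \ip OH&=\ip U{\bS^{-1}Z}+\ip{U_+}{\Lambda+H}\nonumber\\
 &\ge\ip U{\bS^{-1}Z}+\tfrac1{32}\|RYR\|_1 .\label{eq:sign}
\end{align}
Here we used $U_+\succeq R/32$ and the positivity of both $\Lambda$ and
$QHQ$. The first term is a centered Gaussian variable of variance at most
$m$, by Eq.~\eqref{eq:energy}. It remains to show that $\|RYR\|_1$ is of
order at least $m^{3/2}$.

\emph{Step 3: The matrix $Y$ retains the noise.}
Let $g=\bS^{-1/2}Z$, which is standard Gaussian. The vector
$\pi(g)=\bS^{-1/2}H$ is the Euclidean projection of $g$ onto a closed convex
cone, and
\[
 Y=\bS^{1/2}\pi(g)+\bS^{-1/2}(g-\pi(g)).
\]
The Jacobian of a convex projection is almost everywhere symmetric, with
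spectrum in $[0,1]$. Let $\mathbf D$ be its expectation. Gaussian
integration by parts gives
\[
 \mathbf T:=\E[Yg^{\mathsf T}]=\bS^{1/2}\mathbf D+\bS^{-1/2}(1-\mathbf D).
\]
Let $\mathcal W$ be the intersection of $\{X:X=RXR\}$ with the spectral
subspace of $\bS$ for $[1,L]$. By Eq.~\eqref{eq:rank} and the choice of
$\eta$, we have $\dim\mathcal W\ge r^2-2\eta m^2\ge2\eta m^2$. For a unit
vector $X\in\mathcal W$, put $p=\bS^{1/2}X$ and $q=\bS^{-1/2}X$. Then
$\mathbf T^{\mathsf T}X=\frac12(p+q)+(\mathbf D-\frac12)(p-q)$ and
$\ip pq=1$. Hence
\[
 \|\mathbf T^{\mathsf T}X\|_2\ge\frac{\|p+q\|_2-\|p-q\|_2}2
 =\frac{2}{\|p+q\|_2+\|p-q\|_2}\ge\frac1{2\sqrt L}.
\]
Take a singular value decomposition $\mathbf T^{\mathsf T}X_i=s_iu_i$, where
$\{X_i\}$ is an orthonormal basis of $\mathcal W$ and the $u_i$ are
orthonormal. The matrix $B=\sum_i\ip{u_i}gX_i$ is standard Gaussian in
$\mathcal W$, and
\[
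 \E\ip BY=\sum_is_i\ge\eta m^2/\sqrt L .
\]
The projection of $Y$ onto $\mathcal W$ is a $2\sqrt L$-Lipschitz function
of $g$ that vanishes at zero. Thus the gradient of $\ip BY$ has norm at most
$4\sqrt L\|g\|_2$, and the Poincar\'e inequality gives
$\operatorname{Var}\ip BY\le16Lm^2$.

Moreover, $B$ has the law of the orthogonal projection of $g$ onto
$\mathcal W$. Jensen's inequality therefore gives
$\E\|B\|\le\E\|g\|=O(\sqrt m)$. By the Chebyshev and Markov inequalities,
for large $m$,
\[
 \|RYR\|_1\ge\frac{\ip BY}{\|B\|}=\Omega\big(m^{3/2}/\sqrt L\big)
\]
with probability at least $0.95$. Substituting into Eq.~\eqref{eq:sign}
completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to prove that the criterion fails at $\epsilon=\Gamma/\sqrt M$
for all sufficiently large $M$, where $\Gamma^2=c'D^3/J^6$ and $c'>0$ is
absolute. Indeed, continuity and the two-point bound exclude the finitely
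many smaller values of $M$ once $\epsilon$ is small. The criterion then
forces $N_{\mathrm{samp}}\ge k\Gamma^2/\epsilon^2$, and $J<6k$ gives the
theorem.

We first dispose of two degenerate cases. If two distinct states have the
same outcome distribution, the criterion fails for all small $\epsilon$.
Next, take $\rho_0$ from Lemma~\ref{lem:base} and suppose that
$\bF_{\rho_0}H=0$ for a traceless $H$ with $\pn H=1$. For a full-rank state
$\rho$, the relative entropy between the data from
$\rho+3\Gamma H/\sqrt M$ and from $\rho$ tends to
$\frac92\Gamma^2\ip H{\bF_\rho H}$. This is arbitrarily small when $\rho$ is
close to $\rho_0$, so Pinsker's inequality and the two-point bound apply.
We may therefore assume injectivity and $\bF_{\rho_0}\succ0$.

Among all stabilizer isometries $V:\mathbb C^m\to\mathbb C^{m_0}$, of all
sizes $m$, choose one that maximizes $m^3\mu((\bS_0)_V)$. There are finitely
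many up to phase. Write $\bS=(\bS_0)_V$ and $\mu=\mu(\bS)$.
Lemma~\ref{lem:base} gives
\begin{equation}\label{eq:potential}
 m^3\mu\ge m_0^3\mu(\bS_0)\ge\frac{\eta D^3}{2J^5}.
\end{equation}
We claim that, for an absolute $c_1>0$, there are $Q$ and $O$ with
$|O|_{\mathrm P}\le1$ such that
\begin{equation}\label{eq:claim}
 \Pr\big[|\Tr OH_Q|\ge c_1\sqrt{m^3\mu}\big]\ge0.9 .
\end{equation}
Let $L=4\cdot8^t/\eta$, with $t$ from Lemma~\ref{lem:code}, and suppose
first that $m$ is large enough for Lemmas~\ref{lem:code} and
\ref{lem:face}. If $\eta m^2$ or more eigenvalues of $\bS$ exceeded $L\mu$,
a further restriction would at least double $m^3\mu$, contrary to the
choice of $V$. Hence all but at most $2\eta m^2$ eigenvalues lie in
$[\mu,L\mu]$. Lemma~\ref{lem:face}, applied to $\bS/\mu$, proves the claim.
Otherwise, $m$ is bounded by an absolute constant. In that case take $Q=0$.
Since $\Tr\bS\ge m^2\mu/2$, there is a Pauli operator $O$ for which the
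Gaussian variable $\Tr OH_Q$ has variance at least $m\mu/2$. This also
proves the claim.

It remains to return to the quantum model. Put $W=V_0V$ and
$Q'=WQW^\dagger$. For $0<s<1$, the state
\[
 \rho_s=(1-s)\rho_0+s\,\frac{I-Q'}{\Tr(I-Q')}
\]
has kernel projector $Q'$. Lemma~\ref{lem:limit} applies to it when $s$ is
small. The minimizer in Eq.~\eqref{eq:limit} depends continuously on the
FIM and on $Z$. As $s\to0$, the limit law at $\rho_s$ therefore converges to
the law of the minimizer $H'$ defined with $\bF_{\rho_0}$ and $Q'$.

The constraint on $H'$ involves only $W^\dagger H'W$. Minimizing first with
this block fixed, and using Eq.~\eqref{eq:schur} with $W$ in place of $V_0$,
shows that $W^\dagger H'W$ has the law of $H_Q$. By Cauchy--Schwarz, the
Pauli coefficients of $|\phi\rangle\langle\phi|$ have absolute sum at most
$\sqrt J$. Thus $|WOW^\dagger|_{\mathrm P}\le\sqrt J$.
Equations~\eqref{eq:potential} and \eqref{eq:claim} now give
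\[
 \pn{H'}\ge c_1\sqrt{\frac{\eta D^3}{2J^6}}=:2\Gamma
\]
with probability at least $0.9$. For one sufficiently small $s>0$ and all
large $M$, we conclude that
$\Pr_{\rho_s}[\pn{\tilde\rho-\rho_s}>\Gamma/\sqrt M]\ge0.8$. \qed

\section{Proof of the finite-error lower bound}\label{app:finite}

\subsection{Proof sketch and reduction}

We test the optimality of the MLE against a state built from the observed
noise. This gives a linear inequality that forces weight onto a fixed
subspace.

Let $t\ge2$ be an absolute constant, to be chosen below. Put $r=D/2^t$,
$m=D-r$, $E=|0\rangle\langle0|^{\otimes t}\otimes I$, and $Q=I-E$. For
$0\le\gamma\le1$, consider $\rho_\gamma=(1-\gamma)E/r+\gamma Q/m$. We show
that, for large $n$ and all $M\ge D$,
\begin{equation}\label{eq:weight}
 \Pr{}_{\rho_\gamma}\big[\Tr Q\tilde\rho\ge c_2\min\{1,\sqrt{D^3/M}\}\big]
 \ge0.9 ,
\end{equation}
where $0<c_2\le1$ is absolute. Since $|E|_{\mathrm P}=1$, we have
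$\pn{\tilde\rho-\rho_\gamma}\ge\Tr Q\tilde\rho-\gamma$. For $M\ge D$, parts
(a) and (b) of Theorem~\ref{thm:finite} follow by taking $\gamma=0$ and
$\gamma=c_2/2$, respectively. For $M<D$, the data from
$(I+3\epsilon P_a)/D$ and $I/D$ have relative entropy at most
$9M\epsilon^2/(D+1)\le9\epsilon^2$. The two-point bound then applies to both
parts.

\subsection{A linear optimality condition}

Rescaling an outcome vector does not affect the MLE. We may therefore write
the outcomes in the blocks $E,Q$ as $v_i=(\alpha_i,\sqrt{z_i}\,\beta_i)$.
Here $\alpha_i$ and $\beta_i$ are uniform on the spheres of radii $\sqrt r$
and $\sqrt m$, and all the variables $\alpha_i,\beta_i,z_i$ are independent.
Explicitly, $z=r(1-b)/(mb)$, where $b$ has law
$(1-\gamma)\mathrm{Beta}(r+1,m)+\gamma\,\mathrm{Beta}(r,m+1)$. For $r\ge8$,
the beta integrals give
\begin{equation}\label{eq:z}
 \E z\ge1,\qquad \E z^j=1+O(1/r)\quad(j=1,2,3,4).
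\end{equation}
In particular, $\E(z^u-1)^2=O(1/r)$ for $0\le u\le2$. Throughout this
appendix, implied constants are independent of $t$.

Put $w=\sqrt{D/M}\le1$, $B_i=\beta_i\beta_i^\dagger-I_m$, and
$G=M^{-1}\sum_iB_i$. By Eq.~\eqref{eq:cov}, $\E\|G\|=O(w)$. For a small
absolute $\theta\in(0,1]$, the matrix
\[
 \sigma=\frac1m\Big(I_m+\frac\theta wG\Big)
\]
is therefore a state on the range of $Q$ with probability at least $0.99$.
Set $s_i=v_i^\dagger\sigma v_i$ and $y_i=v_i^\dagger\tilde\rho v_i>0$. When
$\sigma$ is a state, optimality of $\tilde\rho$ along the segment toward
$\sigma$ gives $M^{-1}\sum_is_i/y_i\le1$. Using $1/y\ge2-y$, we obtain
\begin{equation}\label{eq:linear}
 \frac1M\sum_is_i-1\le\Tr\tilde\rho\,T,\qquad
 T:=\frac1M\sum_is_i(v_iv_i^\dagger-I).
\end{equation}

\subsection{Moment estimates}

We have $\E B_i=0$, $\Tr B_i^2=m(m-1)$, and
$\E[\Tr(B_iX)B_i]=\frac m{m+1}X$ for fixed traceless $X$. Hence
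$s_i=z_i(1+\xi+\xi_i)$, where
\[
 \xi=\theta w\,\frac{m-1}D,\qquad
 \xi_i=\frac\theta{mwM}\sum_{j\ne i}\Tr B_iB_j,\qquad
 \E\xi_i^2\le\frac1D .
\]
The variables $\Tr B_iB_j$ are centered, have second moment at most $m^2$,
and are orthogonal for different unordered pairs. Thus $M^{-1}\sum_is_i$ has
mean at least $1+\xi$ and variance $O(w^2/(rD))$. For large $n$, the left
side of Eq.~\eqref{eq:linear} is at least $\theta w/2$ with probability at
least $0.99$.

We next bound the blocks of $T$. By Eq.~\eqref{eq:z}, both $s_i-(1+\xi)$ and
$s_i\sqrt{z_i}-(1+\xi)$ have second moment $O(1/r)$. They are independent
of all the $\alpha_j$. In $T_{EE}$ and $T_{EQ}$, split the weights into
$1+\xi$ and these remainders. Equation~\eqref{eq:cov}, applied to $\alpha_i$
and to $(\alpha_i,\beta_i)$, controls the constant parts. Conditionally on
all $z_j$ and $\beta_j$, the remainders are sums of independent centered
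matrices. Their mean squared Hilbert--Schmidt norms are $O(r/M)$ and
$O(m/M)$, respectively. Therefore
\begin{equation}\label{eq:blocks}
 \E\|T_{EE}\|=O(2^{-t/2}w),\qquad \E\|T_{EQ}\|=O(w).
\end{equation}

For the last block, put $K_{ij}=\Tr(B_iB_j)B_i-\frac m{m+1}B_j$. Then
\begin{align*}
 T_{QQ}={}&\frac1M\sum_is_i(z_i-1)I_m+\frac{1+\xi}M\sum_iz_i^2B_i\\
 &+\frac\theta{(m+1)wM^2}\sum_{i\ne j}z_i^2B_j
 +\frac\theta{mwM^2}\sum_{i\ne j}z_i^2K_{ij}.
\end{align*}
We bound the expected norms of these four terms in order.
\begin{enumerate}
\item Splitting $s_i$ as above and applying Cauchy--Schwarz gives
$O(1/r+1/\sqrt{rM})=O(1/r)$.
\item Write $z_i^2=1+(z_i^2-1)$, and use the Hilbert--Schmidt norm for the
remainder. This gives $O(w+m/\sqrt{rM})=O(2^{t/2}w)$.
\item Jensen's inequality gives
$\E\|M^{-1}\sum_{j\ne i}B_j\|\le\E\|G\|$ for each $i$. This term is
$O(1/m)$.
\item The matrix $K_{ij}$ has conditional mean zero given either $B_i$ or
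$B_j$. The summands are thus orthogonal for different unordered pairs. Since
$\E\|K_{ij}\|_2^2\le m^4$, this term is $O(m/(wM))=O(w)$.
\end{enumerate}
Together, these estimates give
\begin{equation}\label{eq:lastblock}
 \E\|T_{QQ}\|=O\big(2^t(w+1/D)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\tau=\Tr Q\tilde\rho$. Positivity gives
$\|E\tilde\rho Q\|_1\le\sqrt\tau$, so
\[
 \Tr\tilde\rho\,T\le\|T_{EE}\|+2\sqrt\tau\,\|T_{EQ}\|+\tau\|T_{QQ}\| .
\]
Combine Eqs.~\eqref{eq:linear}--\eqref{eq:lastblock} with Markov's
inequality. With probability at least $0.9$,
\[
 \frac{\theta w}2\le C\Big[2^{-t/2}w+\sqrt\tau\,w
 +2^t\tau\Big(w+\frac1D\Big)\Big],
\]
where $C$ is absolute. Fix $t$ so that $C2^{-t/2}\le\theta/4$. One of the
last two terms must then be of order $w$, which forces
$\tau\ge c_2\min\{1,Dw\}$. Since $Dw=\sqrt{D^3/M}$, this is
Eq.~\eqref{eq:weight}. \qed

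\begin{thebibliography}{99}
\bibitem{Hradil} Z. Hradil, Quantum-state estimation,
Phys. Rev. A \textbf{55}, R1561 (1997).
\bibitem{James} D. F. V. James, P. G. Kwiat, W. J. Munro, and A. G. White,
Measurement of qubits, Phys. Rev. A \textbf{64}, 052312 (2001).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many
properties of a quantum system from very few measurements,
Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential
separations between learning with and without quantum memory,
arXiv:2111.05881.
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu,
Sample-optimal tomography of quantum states,
IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{GKKT} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, Fast
state tomography with optimal error bounds,
J. Phys. A \textbf{53}, 204001 (2020).
\bibitem{KLJ} H. Kwon, S. H. Lie, and L. Jiang, Universal sample complexity
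bounds in quantum learning theory via Fisher information matrix,
arXiv:2602.21510.
\bibitem{CGZ} S. Chen, W. Gong, and S. Zhou, Instance-optimal high-precision
shadow tomography with few-copy measurements: A metrological approach,
arXiv:2602.04952.
\bibitem{Schwemmer} C. Schwemmer, L. Knips, D. Richart, H. Weinfurter,
T. Moroder, M. Kleinmann, and O. G\"uhne, Systematic errors in current
quantum state tomography tools, Phys. Rev. Lett. \textbf{114}, 080403
(2015).
\bibitem{STM} T. Sugiyama, P. S. Turner, and M. Murao, Effect of
nonnegativity on estimation errors in one-qubit state tomography with finite
data, arXiv:1205.2976.
\bibitem{SBK} T. L. Scholten and R. Blume-Kohout, Behavior of the maximum
likelihood in quantum state tomography, arXiv:1609.04385.
\bibitem{AKG} A. Acharya, T. Kypraios, and M. Gu\c{t}\u{a}, A comparative
study of estimation methods in quantum tomography, arXiv:1901.07991.
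\bibitem{GPS} D. Grier, H. Pashayan, and L. Schaeffer, Sample-optimal
classical shadows for pure states, arXiv:2211.11810.
\bibitem{YXZ} Z. Yang, B. Xiao, and H. Zhu, Sharp uniform Fisher information
bounds from projective designs, arXiv:2611.17288.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}
(Cambridge University Press, 2018).
\bibitem{Geyer} C. J. Geyer, On the asymptotics of constrained
$M$-estimation, Ann. Statist. \textbf{22}, 1993 (1994).
\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert
space, Duke Math. J. \textbf{29}, 341 (1962).
\end{thebibliography}

\end{document}
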